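\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Ab}{\bar{\mathcal A}}
\newcommand{\St}{\mathcal S}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\I}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Abatement investment without noise in the capital stock]{Random carbon taxes and abatement investment without noise in the capital stock}
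\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of Colaneri, Frey and K\"ock, an electricity producer invests in emission abatement under a random carbon tax. They proved that the value function solves the HJB equation classically if a Brownian motion perturbs the abatement capital. We study when this perturbation can be removed. We assume that profit and residual value are sufficiently smooth in capital, that the exogenous factor is a uniformly elliptic diffusion with smooth coefficients, and that the tax is independent of the factor. First we show, without concavity, that the value function is a classical solution whenever optimal strategies are unique. The converse holds if marginal profit is Lipschitz in capital. Second, we obtain an exact criterion when such a marginal profit increases in the factors, the factor dynamics preserve order, and profit and tax dynamics are time-homogeneous. The value function is then classical for every smooth residual value if and only if there is no interval of capital levels on which marginal profit ignores the factors at all tax rates reachable from some initial rate. A weaker condition suffices for concave residual values. It covers smooth, possibly nonconcave versions of the filter and two-technology models with a random electricity price. The sufficient conditions carry over to the differential game for tax uncertainty.
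\end{abstract}

\maketitle

\section{Introduction}

The return on carbon capture or on renewable capacity depends on carbon taxes over many years, and these taxes are set by a political process that producers cannot foresee. Early models of this situation, such as those of Fuss et al.~\cite{Fuss} and Yang et al.~\cite{Yang}, treat the investment as a real option. Colaneri, Frey and K\"ock~\cite{CFK} proposed a continuous-time model with divisible and irreversible investment. The producer chooses a rate $\gamma\ge0$ at cost $\gamma+\kappa\gamma^2$, and her abatement capital follows
\[
\mathrm dX_s=(\gamma_s-\delta X_s)\ud s+\sigma\ud W_s .
\]
Her profit depends on $X$, on a diffusion $Y$ that drives prices and costs, and on a pure jump tax process.

The main regularity theorem of that paper \cite[Theorem 4.8]{CFK} says that the value function is a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation if $Y$ is uniformly elliptic and $\sigma>0$. This yields the optimal investment rate in feedback form. The same two conditions are used to solve a differential game describing tax uncertainty \cite[Theorem 5.3]{CFK}. An example with a nondifferentiable profit function \cite[Appendix B.3]{CFK} shows that the conclusion can fail for $\sigma=0$.

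The case $\sigma=0$ is nevertheless natural. Capital then changes only through investment and depreciation, and it cannot become negative. The difficulty is that the equation is nonlinear in exactly the direction in which it has no diffusion. Moreover, endogenous output and set-up costs make profit nonconcave in capital. In deterministic models this leads to Skiba points~\cite{Skiba}, where two investment plans are optimal and the value function has a kink, however smooth the data are.

In this paper we extend the conclusion of \cite[Theorem 4.8]{CFK} to $\sigma=0$. We keep the ellipticity of $Y$. We require more smoothness of the data than \cite{CFK}, and we take the tax process independent of $Y$, as it is in the tax risk experiments of that paper; see Assumption~\ref{ass:main}. There are two main results.

Theorem~\ref{thm:classical} shows that multiple optimal plans are the only obstruction. If the optimal strategy is unique from every initial state, then the value function is continuously differentiable in time and capital, twice continuously differentiable in the factor, and solves the HJB equation at every point. If marginal profit is Lipschitz in capital, the converse holds too. No concavity or monotonicity is needed. The proof rests on a formula for the Hessian in the factor variables that survives the limit $\sigma\downarrow0$.

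Theorem~\ref{thm:flat} shows that factor noise removes Skiba points, although it never enters the dynamics of $X$. Here we assume complementarity: marginal profit is nondecreasing in certain factors, whose dynamics preserve order. Call an interval of capital levels \emph{flat} if marginal profit on it does not react to these factors at any reachable tax rate. If there are no flat intervals, the value function is classical. The same is true if the residual value is concave and profit is concave on the flat intervals. The first condition is also necessary for classical solvability with every residual value, provided that all factors are complementary, profit and tax dynamics are time-homogeneous, and marginal profit is Lipschitz in capital. An example shows that complementarity cannot be omitted.

The paper is organized as follows. Section~\ref{sec:lit} reviews related work. Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:ex} describes two production technologies. Section~\ref{sec:risk} contains the results for tax risk and Section~\ref{sec:game} those for tax uncertainty. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

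\subsection{Literature review}\label{sec:lit}
Regularity results for nonconcave control problems usually need noise in the controlled direction. This is the case in \cite{CFK}, in Strulovici and Szydlowski~\cite{SS}, and in the recent Schauder theory of Li, Tang and Ye~\cite{LTY} for super-parabolic HJB equations with random coefficients. Federico, Ferrari and Rosestolato~\cite{FFR} allow degenerate noise. They prove that semiconvex supersolutions are differentiable along the range of the diffusion matrix, which gives a feedback map if the control acts within that range. For $\sigma=0$ our control acts in a direction orthogonal to it. The preprint~\cite{RA} obtains classical solutions with one noiseless variable, but that variable enters through a linear transport term.

Differentiating our HJB equation in the capital variable gives an equation of Burgers type with viscosity in the transverse directions only. Collot, Ghoul and Masmoudi~\cite{CGM} describe the formation of singularities for such an equation. Antonelli and Pascucci~\cite{AP} prove existence for short times. Citti, Pascucci and Polidoro~\cite{CPP} prove higher regularity of Lipschitz solutions, using a nonvanishing derivative in the diffusive variable as a H\"ormander condition. Our complementarity assumption is related to that condition. It is imposed on the data, however, and it excludes shocks on any horizon.

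We borrow several ideas. The link between uniqueness of optimizers and differentiability of the value function is classical in deterministic control; see Cannarsa and Sinestrari~\cite{CS}, and Milgrom and Segal~\cite{MS} for envelope theorems. Taking maxima and minima of optimal paths is a lattice argument in the tradition of Topkis~\cite{Topkis}, used for controlled diffusions by Dianetti et al.~\cite{DFFN}. Frankel and Pauzner~\cite{FP} showed that Brownian payoff shocks can select a unique equilibrium in dynamic coordination games, and Theorem~\ref{thm:flat} describes a similar effect in a control problem. Its proof starts from differentiability along the noise, the phenomenon studied in~\cite{FFR}.

\section{The investment problem of the producer}\label{sec:model}

\subsection{State variables and instantaneous profit}
We work on the product of the canonical spaces of a Brownian motion $W$, a $d$-dimensional Brownian motion $B$, and a Poisson random measure $N$ with intensity $m(\mathrm dz)\ud s$ and finite mass $M=m(\mathcal Z)$. The filtration $(\F_s)_{s\le T}$ is the augmented natural one. Let $\St=\R\times\R^d\times[0,\tau^{\max}]$. From an initial point $\theta=(t,x,y,\tau)\in[0,T]\times\St$ the state evolves according to
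\begin{gather*}
\mathrm dX_s=(\gamma_s-\delta X_s)\ud s+\sigma\ud W_s,\qquad
\mathrm dY_s=\beta(s,Y_s)\ud s+\alpha(s,Y_s)\ud B_s,\\
\mathrm d\tau_s=\int_{\mathcal Z}\Gamma(s,\tau_{s-},z)\,N(\mathrm ds,\mathrm dz),
\end{gather*}
where $\delta,\sigma\ge0$. We write $\Theta_s=(s,X_s,Y_s,\tau_s)$ and extend the state processes as constants to $[0,t]$. The generators of the factor and of the tax are
\[
\mathcal L^Yv=\beta\cdot D_yv+\tfrac12\operatorname{tr}(\alpha\alpha^\top D_y^2v),\qquad
\mathcal L^\tau v=\int_{\mathcal Z}\big(v(t,x,y,\tau+\Gamma(t,\tau,z))-v(t,x,y,\tau)\big)m(\mathrm dz).
\]

In \cite{CFK} an output $q$ earns
\[
\Pi(q,x,y,\tau)=p(y)q-C_0(q,x,y)-\tau C_1(q,x,y)+\tau\nu_0(q).
\]
Here $p$ is the electricity price, $C_0$ the production cost, $C_1$ the emissions and $\tau\nu_0$ a rebate. The running reward is $\Pi^*=\max_{0\le q\le q^{\max}}\Pi$. We work with a general running reward $f(t,x,y,\tau)$, so that the game of Section~\ref{sec:game} is covered as well. The following assumption is in force throughout.

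\begin{ass}\label{ass:main}\hfill
\begin{enumerate}[label=\textup{(\roman*)}]
\item $f$ is Lipschitz. The derivative $f_x$ exists, is continuous, and is Lipschitz in $y$ uniformly in the other variables.
\item The residual value $h\colon\R\to\R$ has a bounded Lipschitz derivative.
\item $\alpha$ and $\beta$ are Lipschitz in $(t,y)$. Their first and second derivatives in $y$ are bounded, continuous and uniformly Lipschitz in $y$. Moreover $\alpha\alpha^\top\ge\bar\alpha\,\mathrm{Id}$ for some $\bar\alpha>0$.
\item $\Gamma$ is measurable, Lipschitz in $(t,\tau)$ uniformly in $z$, and $\tau+\Gamma(t,\tau,z)\in[0,\tau^{\max}]$.
\end{enumerate}
\end{ass}

Some statements need the additional condition
\begin{equation}\label{L}\tag{L}
f_x\text{ is Lipschitz in }x,\text{ uniformly in the other variables.}
\end{equation}

\subsection{Optimal investment}
Let $\A$ be the set of progressively measurable processes $\gamma\ge0$ with $\E\int_0^T\gamma_s^2\ud s<\infty$. For $r\ge0$ and $\kappa>0$ put
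\[
J^\sigma(\theta,\gamma)=\E\Big[\int_t^Te^{-r(s-t)}\big(f(\Theta_s)-\gamma_s-\kappa\gamma_s^2\big)\ud s+e^{-r(T-t)}h(X_T)\Big],\qquad
V^\sigma(\theta)=\sup_{\gamma\in\A}J^\sigma(\theta,\gamma).
\]
Strategies that agree $\mathrm ds\otimes\mathrm d\PP$-a.e.\ on $[t,T]$ are identified. Optimal strategies exist and have c\`adl\`ag versions by Lemmas~\ref{lem:lattice} and~\ref{lem:shadow}, so the c\`adl\`ag strategies of \cite{CFK} give the same value. Define
\[
H(\lambda)=\sup_{\gamma\ge0}\{\gamma(\lambda-1)-\kappa\gamma^2\}=\frac{((\lambda-1)^+)^2}{4\kappa}.
\]
The supremum is attained at $H'(\lambda)=(\lambda-1)^+/(2\kappa)$. The HJB equation is
\begin{equation}\label{HJB}
v_t+\frac{\sigma^2}{2}v_{xx}+\mathcal L^Yv+\mathcal L^\tau v-\delta xv_x+H(v_x)+f=rv,\qquad v(T,\cdot)=h.
\end{equation}
A \emph{classical solution} is a continuous function $v$ of linear growth on $[0,T]\times\St$ with the following properties. The derivatives $v_t,v_x,D_yv,D_y^2v$ exist and are continuous on $[0,T)\times\St$, the derivative $v_x$ is bounded, and \eqref{HJB} holds at every point. For $\sigma>0$ we require all second derivatives in $(x,y)$ to be continuous.

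\section{Two production technologies}\label{sec:ex}

We consider smooth versions of the examples in \cite[Section 3]{CFK}, without rebate. Let $d=1$ and let the price $p$ be positive, Lipschitz and nondecreasing, with $p(y)\to0$ as $y\to-\infty$. Producing $q$ units from fossil fuel requires $aq^{3/2}$ units of input, where $a>0$.

\subsection{Filters}\label{ex:filter}
A unit of input costs $c(x,\tau)=\bar c+\tau(e_0-e(x))$ with $\bar c>0$. The abatement function $e\colon\R\to[0,e_0]$ is nondecreasing and has a bounded Lipschitz derivative. Thus $\Pi=p(y)q-aq^{3/2}c(x,\tau)$, and
\begin{equation}\label{filter}
q^*=\Big(\frac{2p(y)}{3ac(x,\tau)}\Big)^2\wedge q^{\max},\qquad \Pi^*_x=\tau e'(x)\,a\,(q^*)^{3/2}.
\end{equation}

\subsection{Brown and green production}\label{ex:two}
Capital $x$ provides a green capacity $P_g(x)\ge0$ at maintenance cost $c_g(x)$. Both functions are $C^1$ with bounded derivative, $P_g$ is nondecreasing and $c_g$ is convex. In particular $P_g$ may contain a smoothed set-up threshold. With $c_b,e_b>0$,
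\[
\Pi=p(y)q-c_g(x)-(c_b+e_b\tau)\,a\big((q-P_g(x))^+\big)^{3/2}.
\]
Green capacity is used first. Maximizing over brown output, which ranges from $0$ to $b(x)=(q^{\max}-P_g(x))^+$, gives
\begin{equation}\label{two}
\Pi^*_x=P_g'(x)\min\Big\{p(y),\ \tfrac32a(c_b+e_b\tau)\sqrt{b(x)}\Big\}-c_g'(x).
\end{equation}

In both examples $f=\Pi^*$ satisfies Assumption~\ref{ass:main}(i) and $\Pi^*_x$ is nondecreasing in $y$. In neither example does $\Pi^*$ have to be concave in $x$.

\section{Tax risk and classical solutions}\label{sec:risk}

\subsection{Properties of optimal strategies}
Put $L=T\|f_x\|_\infty+\|h'\|_\infty$, fix $\bar\gamma\ge L/(2\kappa)$, and let $\Ab=\{\gamma\in\A:\gamma\le\bar\gamma\}$. We call the process $X$ generated by a strategy its \emph{path}.

\begin{lemma}\label{lem:lattice}\hfill
\begin{enumerate}[label=\textup{(\roman*)}]
\item The supremum defining $V^\sigma$ may be taken over $\Ab$, and every optimal strategy lies in $\Ab$. The function $V^\sigma(\theta)$ has linear growth, is $L$-Lipschitz in $x$, and is continuous in $(\theta,\sigma)$.
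\item For every $(\theta,\sigma)$ an optimal strategy exists. The maximum and the minimum of two optimal paths are optimal paths.
\item Suppose that there is only one optimal path $X$ for $(\theta,0)$. If $(\theta_n,\sigma_n)\to(\theta,0)$ and $X^n$ is optimal for $(\theta_n,\sigma_n)$, then $\sup_s|X^n_s-X_s|\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w=\E\int_t^Te^{-r(s-t)}(\gamma_s-\bar\gamma)^+\ud s$. Replacing $\gamma$ by $\gamma\wedge\bar\gamma$ lowers the terms containing $f$ and $h$ by at most $Lw$. It saves at least $(1+2\kappa\bar\gamma)w\ge(1+L)w$ in costs. This proves the first claim. Each $J^\sigma(\cdot,\gamma)$ is $L$-Lipschitz in $x$. By the usual Gronwall estimates, $J^\sigma(\theta,\gamma)$ has linear growth and is continuous in $(\theta,\sigma)$, uniformly in $\gamma\in\Ab$. The remaining claims follow.

(ii) For the path $X$ of $\gamma\in\Ab$ let $\varepsilon(X)=V^\sigma(\theta)-J^\sigma(\theta,\gamma)\ge0$. Take two strategies $\gamma^1,\gamma^2\in\Ab$. The difference $X^1-X^2$ is Lipschitz in time, and $\gamma^1=\gamma^2$ a.e.\ on $\{X^1=X^2\}$. Hence $X^1\vee X^2$ is the path of $\gamma^1\I_{\{X^1\ge X^2\}}+\gamma^2\I_{\{X^1<X^2\}}$, and $X^1\wedge X^2$ is the path of the complementary choice. At each $(s,\omega)$ the pairs $(X^i_s,\gamma^i_s)$ are only permuted, so
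\begin{equation}\label{modular}
\varepsilon(X^1\vee X^2)+\varepsilon(X^1\wedge X^2)=\varepsilon(X^1)+\varepsilon(X^2).
\end{equation}
This gives the second claim.

Suppose next that paths $X^n$ of strategies $\gamma^n\in\Ab$ converge pointwise to a process $X$. The set $\Ab$ is weakly compact in $L^2(\mathrm ds\otimes\mathrm d\PP)$, and the path is a continuous affine function of the strategy. So $X$ is the path of any weak limit point of $(\gamma^n)$. Dominated convergence and weak lower semicontinuity of the cost give $\varepsilon(X)\le\liminf\varepsilon(X^n)$.

Now let $(X^n)$ be any sequence with $\sum_n\varepsilon(X^n)<\infty$. By \eqref{modular} and the preceding paragraph, $\varepsilon(\sup_{n\ge j}X^n)\le\sum_{n\ge j}\varepsilon(X^n)$, and likewise for the infimum. Letting $j\to\infty$ shows that $\limsup X^n$ and $\liminf X^n$ are optimal paths.

(iii) Let $\gamma^n$ generate $X^n$, and let $\tilde X^n$ be its path for the data $(\theta,0)$. Then $\sup_s|X^n_s-\tilde X^n_s|\to0$ in probability, and $\varepsilon(\tilde X^n)\to0$ by the uniform continuity in (i). Every subsequence has a further subsequence along which $\varepsilon(\tilde X^n)$ is summable. Along it, $\limsup\tilde X^n=\liminf\tilde X^n=X$. The convergence is uniform because these paths have a common Lipschitz constant.
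\end{proof}

For $\gamma\in\Ab$ we define the \emph{shadow price} of capital as the c\`adl\`ag process $\lambda$ given by
\begin{equation}\label{shadow}
\begin{gathered}
e^{-(r+\delta)s}\lambda_s=\E[\Xi\mid\F_s]-\int_t^{s\vee t}e^{-(r+\delta)u}f_x(\Theta_u)\ud u,\\
\Xi=\int_t^Te^{-(r+\delta)u}f_x(\Theta_u)\ud u+e^{-(r+\delta)T}h'(X_T).
\end{gathered}
\end{equation}
We define the $\R^d$-valued process $Z$ by $\mathrm d[\lambda,B]_s=Z_s\ud s$. Derivatives of $J^\sigma(\theta,\gamma)$ with respect to $\theta$ are always taken with the process $\gamma$ held fixed.

\begin{lemma}\label{lem:shadow}\hfill
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\lambda|\le L$ and $\partial_xJ^\sigma(\theta,\gamma)=\E\lambda_t$. If $\gamma$ is optimal, then $\gamma=H'(\lambda)$.
\item $Z$ is the image of $\Xi$ under a fixed bounded linear map from $L^2(\PP)$ to $L^2(\mathrm ds\otimes\mathrm d\PP)$. The moment $\E(\int_0^T|Z_s|^2\ud s)^2$ is bounded independently of $(\theta,\sigma,\gamma)$. Moreover $Z=0$ a.e.\ on $\{\lambda=1\}$.
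\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims in (i) follow from \eqref{shadow} and $\partial_xX_s=e^{-\delta(s-t)}$. By Fubini's theorem, the derivative of $J^\sigma$ at $\gamma$ in the direction $\tilde\gamma-\gamma$ is
\[
\E\int_t^Te^{-r(s-t)}(\lambda_s-1-2\kappa\gamma_s)(\tilde\gamma_s-\gamma_s)\ud s .
\]
It is nonpositive if $\gamma$ is optimal. For $\tilde\gamma=H'(\lambda)$ the product of the two brackets is at least $2\kappa(\tilde\gamma_s-\gamma_s)^2$. Hence $\gamma=\tilde\gamma$.

For (ii), note that $e^{-(r+\delta)s}Z_s$ is the integrand in the Kunita--Watanabe projection of the bounded martingale $\E[\Xi\mid\F_s]$ on $B$. The It\^o isometry and the Burkholder--Davis--Gundy inequality give the first two claims. The occupation time formula \cite[Section IV.7]{Protter} gives $\int_0^T\I_{\{\lambda_s=1\}}\ud[\lambda]^c_s=0$. Since $\mathrm d[\lambda]^c_s\ge|Z_s|^2\ud s$, the last claim follows.
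\end{proof}

\begin{lemma}\label{lem:verif}
Let $\sigma\ge0$ and let $v$ be a classical solution of \eqref{HJB}. For every bounded $\gamma\in\A$,
\begin{equation}\label{regret}
v(\theta)-J^\sigma(\theta,\gamma)=\E\int_t^Te^{-r(s-t)}\Big(H(v_x(\Theta_s))-\gamma_s\big(v_x(\Theta_s)-1\big)+\kappa\gamma_s^2\Big)\ud s .
\end{equation}
Moreover $v=V^\sigma$, and $\gamma$ is optimal if and only if $\gamma_s=H'(v_x(\Theta_s))$ a.e.
\end{lemma}

\begin{proof}
Apply It\^o's formula up to the exit time from a compact subset of $[0,T)\times\St$. For $\sigma=0$ the process $X$ has finite variation, so one derivative in $x$ is enough. Since $v$ has linear growth and $v_x$ is bounded, we may remove the localization and obtain \eqref{regret}. The integrand is nonnegative, so $v\ge V^\sigma$.

Given a partition $(s_i)$ of $[t,T]$, define recursively $\gamma_s=H'(v_x(\Theta_{s_i}))$ on $[s_i,s_{i+1})$. For fixed $\omega$ the resulting paths are equicontinuous. As the mesh tends to zero, the integrand in \eqref{regret} therefore tends to zero boundedly at every $s<T$ that is not a jump time. Hence $v=V^\sigma$. The last claim follows from \eqref{regret}.
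\end{proof}

\subsection{Classical solutions for $\sigma=0$}
Our first main result reduces the regularity of $V^0$ to the uniqueness of optimal strategies.

\begin{theorem}\label{thm:classical}
Let Assumption~\ref{ass:main} hold and let $\sigma=0$. Consider the statements
\begin{enumerate}[label=\textup{(\alph*)}]
\item for every initial point the optimal strategy is unique;
\item $V^0$ is a classical solution of \eqref{HJB};
\item $V^0$ is differentiable in $x$ at every point.
\end{enumerate}
Then \textup{(a)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(c)}. Under \eqref{L} the three statements are equivalent. If \textup{(a)} holds, then $V^\sigma_x$, $D_yV^\sigma$ and $D^2_yV^\sigma$ converge as $\sigma\downarrow0$ to the corresponding derivatives of $V^0$, locally uniformly on $[0,T)\times\St$.
\end{theorem}

The proof is in Appendix~\ref{app:classical}. Differentiability of $f$ in $x$ cannot be dropped. The example in \cite[Appendix B.3]{CFK} is a strictly concave problem with a Lipschitz reward, so it satisfies (a), but it violates (c). Together with Lemma~\ref{lem:verif}, the theorem gives the optimal feedback.

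\begin{corollary}\label{cor:feedback}
If \textup{(a)} holds, then $V^0$ is the unique classical solution of \eqref{HJB} with $\sigma=0$. The equation $\dot X_s=H'(V^0_x(\Theta_s))-\delta X_s$, $X_t=x$, has exactly one adapted solution, and the optimal strategy is $\gamma^*_s=(V^0_x(\Theta_s)-1)^+/(2\kappa)$.
\end{corollary}

\subsection{Factor noise and uniqueness}
We now decide statement (a) from the data. The next assumption says that the first $k$ factors raise the marginal profit of capital and that their dynamics preserve order.

\begin{ass}\label{ass:compl}
There is $k\in\{1,\dots,d\}$ such that the following holds for every $j\le k$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $f_x$ is nondecreasing in $y_j$.
\item For $i\ne j$, the $i$-th row of $\alpha$ does not depend on $y_j$. For $i\neq j$, the drift $\beta_i$ is nondecreasing in $y_j$ if $i\le k$, and does not depend on $y_j$ if $i>k$.
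\end{enumerate}
\end{ass}

For $d=1$, part (ii) is void.

Suppose that $\Gamma$ does not depend on $t$. Given $\tau_t=\tau$, the laws of $\tau_s$ for $s>t$ are Poisson mixtures of one sequence of laws, so they are mutually equivalent. Let $R(\tau)$ be their common support, the set of tax rates reachable from $\tau$. It contains $\tau$, and the tax process does not leave it. If $\Gamma$ depends on $t$, we put $R(\tau)=\{\tau\}$.

We call a nonempty open interval $I$ \emph{flat at $(t,\tau)$} if
\[
y\mapsto f_x(t,x,y,\tau')\ \text{ does not depend on }y_1,\dots,y_k\qquad\text{for all }x\in I,\ \tau'\in R(\tau).
\]

\begin{theorem}\label{thm:flat}
Let Assumptions~\ref{ass:main} and~\ref{ass:compl} hold and let $\sigma=0$. Optimal strategies are unique, and $V^0$ is the unique classical solution of \eqref{HJB}, in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item No interval is flat at any $(t,\tau)$.
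\item The function $h$ is concave, and $f(t,\cdot,y,\tau)$ is concave on $I$ for all $y$ whenever $I$ is flat at $(t,\tau)$.
\end{enumerate}
Suppose in addition that $k=d$, that $f$ and $\Gamma$ do not depend on $t$, and that \eqref{L} holds. Then $V^0$ is a classical solution for every $h$ as in Assumption~\ref{ass:main}\textup{(ii)} if and only if \textup{(i)} holds. If \textup{(i)} fails, there is a smooth, nonnegative, nondecreasing and convex such $h$ for which $V^0$ is not everywhere differentiable in $x$.
\end{theorem}

The proof is in Appendix~\ref{app:flat}. Its idea is as follows. If two plans are optimal, they can be taken ordered, and the larger plan gains at least as much from a rise in the factors as the smaller one. The value function has no kink in the factors, so the two gains are equal. This forces the region between the two paths to be flat.

\begin{corollary}\label{cor:ex}
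Let $d=1$ and $\sigma=0$, let Assumption~\ref{ass:main} hold, let $f_x$ be nondecreasing in $y$, and let $h$ be concave. If $\lim_{y\to-\infty}f_x(t,x,y,\tau)$ is nonincreasing in $x$, then the conclusions of Corollary~\ref{cor:feedback} hold. This applies to both technologies of Section~\ref{sec:ex}.
\end{corollary}

\begin{proof}
On a flat interval $f_x$ equals its limit as $y\to-\infty$, so case (ii) of Theorem~\ref{thm:flat} applies. The limit is $0$ in \eqref{filter} and $-c_g'(x)$ in \eqref{two}.
\end{proof}

\begin{remark}\hfill
\begin{enumerate}[label=\arabic*.]
\item Under Assumption~\ref{ass:compl}, adding $\epsilon\arctan(x)\arctan(y_1)$ to $f$ removes all flat intervals, for any $\epsilon>0$. An arbitrarily small price-indexed transfer therefore removes all kinks.
\item The converse part of Theorem~\ref{thm:flat} allows $f_x$ to be strictly increasing in $\tau$. Tax jumps of finite intensity thus cannot take the place of factor noise.
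\item Assumption~\ref{ass:compl}(i) cannot be omitted. Appendix~\ref{app:sign} gives smooth data with no flat interval for which $V^0$ has a kink.
\end{enumerate}
\end{remark}

A quantitative form of complementarity gives a Lipschitz feedback, together with a bound on the error made by introducing a small $\sigma$.

\begin{proposition}\label{prop:rate}
Let Assumptions~\ref{ass:main} and~\ref{ass:compl} and condition \eqref{L} hold. Suppose that $h$ is concave, that $\alpha$ does not depend on $y_1,\dots,y_k$, and that there is $\Lambda\ge0$ such that for every $(t,\tau)$
\[
f_{xx}\le\Lambda\sum_{j\le k}\partial_{y_j}f_x\qquad\text{for a.e. }(x,y).
\]
Then $V^0$ is a classical solution, and $V^\sigma_x$ is Lipschitz in $(x,y)$ uniformly in $t$, $\tau$ and $\sigma\in[0,1]$. Moreover $|V^\sigma-V^0|\le C\sigma^2$ and $|V^\sigma_x-V^0_x|\le C\sigma$ for $\sigma\in[0,1]$.
\end{proposition}

The proof is in Appendix~\ref{app:rate}.

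\section{Tax uncertainty and the differential game}\label{sec:game}

In the game of \cite[Section 5]{CFK} the producer chooses $\gamma\in\A$ and a progressively measurable output $q_s\in[0,q^{\max}]$. An opponent chooses a progressively measurable tax $\tau_s$ in a band $[\tau^{\min}(s),\tau^{\max}(s)]\subset[0,\infty)$ around a reference plan $\bar\tau(s)$. We take these three functions to be Lipschitz. For $\nu_1>0$ put $g(t,q,\tau;x,y)=\Pi(q,x,y,\tau)+\nu_1(\tau-\bar\tau(t))^2$. The producer maximizes, and the opponent minimizes,
\[
\mathcal J(\tau,\gamma,q)=\E\Big[\int_t^Te^{-r(s-t)}\big(g(s,q_s,\tau_s;X_s,Y_s)-\gamma_s-\kappa\gamma_s^2\big)\ud s+e^{-r(T-t)}h(X_T)\Big].
\]
As in \cite{CFK}, we assume that $\Pi$ is continuous, concave in $q$ and uniformly Lipschitz in $(x,y)$. Then $g$ is concave in $q$ and convex in $\tau$ on a compact rectangle. It therefore has a saddle point $(\hat q,\hat\tau)(t,x,y)$, which can be chosen measurably. Let $G(t,x,y)$ be the saddle value. For $\sigma=0$ the Bellman--Isaacs equation is
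\begin{equation}\label{Isaacs}
v_t+\mathcal L^Yv-\delta xv_x+H(v_x)+G=rv,\qquad v(T,\cdot)=h .
\end{equation}

\begin{theorem}\label{thm:game}
Let $\sigma=0$. Suppose that Assumptions~\ref{ass:main} and~\ref{ass:compl} hold with $f=G$ and $\Gamma=0$, together with condition \textup{(i)} or \textup{(ii)} of Theorem~\ref{thm:flat}. Then \eqref{Isaacs} has a unique classical solution $v$. The feedback $\gamma^*=H'(v_x)$ generates a unique adapted path $X^*$, and for all strategies $\tau$ and $(\gamma,q)$,
\[
\mathcal J\big(\hat\tau(\cdot,X,Y),\gamma,q\big)\ \le\ v(t,x,y)\ \le\ \mathcal J\big(\tau,\gamma^*,\hat q(\cdot,X^*,Y)\big),
\]
where $X$ is the path of $\gamma$. Thus $v$ is the value of the game, and $\hat\tau$ and $(\gamma^*,\hat q)$ form an equilibrium in feedback strategies.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:flat} and Corollary~\ref{cor:feedback}, applied with $f=G$, give $v=V^0$ and the path $X^*$. The saddle property says that $g(q,\hat\tau)\le G\le g(\hat q,\tau)$. Hence the left-hand side is at most $J^0(\theta,\gamma)\le v$, and the right-hand side is at least $J^0(\theta,\gamma^*)=v$.
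\end{proof}

The theorem applies to the technology of Section~\ref{ex:two} with concave $h$. To see this, let
\[
\Psi_t(n)=\max_{\tau^{\min}(t)\le\tau\le\tau^{\max}(t)}\big\{(c_b+e_b\tau)n-\nu_1(\tau-\bar\tau(t))^2\big\}.
\]
This function is convex and increasing in $n$, and $\Psi_t'(n)$ is continuous in $(t,n)$. We have $G=\max_q\{pq-\Psi_t(a((q-P_g)^+)^{3/2})\}-c_g$. So $G$ is Lipschitz, and $G_x$ is given by \eqref{two} with $\Psi_t'(ab(x)^{3/2})$ in place of $c_b+e_b\tau$. The proof of Corollary~\ref{cor:ex} now verifies condition (ii).

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass:main}, the HJB equation of the abatement problem has a classical solution without noise in the capital stock as soon as optimal plans are unique. When capital and factors are complements, factor noise provides this uniqueness unless marginal profit ignores the factors on a whole interval of capital levels. For the technologies of Section~\ref{sec:ex} with a concave residual value, a random electricity price is enough.

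Our results do not cover tax jumps that depend on the factor, or rewards that are only Lipschitz. Both are allowed in \cite[Theorem 4.8]{CFK} when $\sigma>0$. We also have no criterion in terms of the data when marginal profit is not monotone in the factors, although Theorem~\ref{thm:classical} remains valid in that case.

\appendix

\section{Auxiliary results}\label{app:aux}

In the appendices $\sigma\in[0,1]$. Constants $C$ do not depend on $\sigma$, while constants $C_\sigma$ may. We write $X^0$ for the path of $\gamma=0$ and $\phi^\sigma=J^\sigma(\cdot,0)$. Let $P^Y_{t,s}$ be the transition operator of $Y$, and put $P_{t,s}g(x,y,\tau)=e^{-r(s-t)}\E g(X^0_s,Y_s,\tau_s)$. For $\xi\in\R^d$, the symbol $\partial_\xi$ denotes the derivative in $y$ in the direction $\xi$.

\subsection{Dependence on the factor}
We use three standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item \cite{Friedman,Lieberman} Consider a uniformly parabolic linear equation with H\"older coefficients and source on the product of a time interval and a ball. For continuous boundary data, the Dirichlet problem has a unique continuous solution that is $C^{1,2}$ inside. Interior Schauder estimates bound the local H\"older norms of its derivatives by its supremum and the H\"older norm of the source. By It\^o's formula and the strong Markov property, a continuous Feynman--Kac functional with a locally H\"older source agrees locally with such a solution. The Green function is strictly positive, so for $s>t$ the law of $Y_s$ is equivalent to Lebesgue measure.
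\item \cite{Kunita} The map $y\mapsto Y_s$ is twice differentiable, a.s.\ and in every $L^q$. The suprema of $\eta_s=\partial_\xi Y_s$ and $\eta^{(2)}_s=\partial^2_\xi Y_s$ have moments of all orders, bounded uniformly in $(t,y)$. The triple $(Y,\eta,\eta^{(2)})$ is continuous in $(t,y)$ as an element of $L^q(\Omega;C[0,T])$.
\item \cite{EL} For smooth Lipschitz $g$ the Bismut--Elworthy--Li formula holds:
\[
\partial_\xi P^Y_{t,s}g(y)=\E[g(Y_s)\,\varpi],\qquad \varpi=\frac1{s-t}\int_t^s\alpha^{-1}(u,Y_u)\eta_u\cdot\mathrm dB_u .
\]
\end{enumerate}

For bounded continuous $g$, (F3) and the scaled Schauder estimate give
\begin{equation}\label{bdd}
|DP^Y_{t,s}g|\le\frac{C\|g\|_\infty}{\sqrt{s-t}},\qquad \sup_{|y|\le n}|D^2P^Y_{t,s}g(y)|\le\frac{C_n\|g\|_\infty}{s-t}.
\end{equation}
Differentiating (F3) once more and using $\E\,\partial_\xi\varpi=0$, we get
\[
\partial_\xi^2P^Y_{t,s}g(y)=\E[Dg(Y_s)\cdot\eta_s\,\varpi]+\E[(g(Y_s)-g(y))\,\partial_\xi\varpi].
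\]
Both $\varpi$ and $\partial_\xi\varpi$ have $L^2$ norm at most $C(s-t)^{-1/2}$. Hence
\begin{equation}\label{lip}
|DP^Y_{t,s}g|\le C\Lip(g),\qquad |D^2P^Y_{t,s}g(y)|\le\frac{C\Lip(g)(1+|y|)}{\sqrt{s-t}}.
\end{equation}
If $g_n\to g$ locally uniformly with a common linear bound, then by (F1) the first two derivatives of $P^Y_{t,s}g_n$ converge locally uniformly in $(t,y)\in[0,s)\times\R^d$. In particular \eqref{lip} holds for all Lipschitz $g$.

\begin{lemma}\label{lem:J}
The functions $\phi^\sigma$ and $\phi^\sigma_x$ are twice differentiable in $y$. These derivatives are continuous in $(\theta,\sigma)$ and bounded by $C(1+|y|)$. For $\gamma\in\Ab$ the function $J^\sigma(\cdot,\gamma)$ is $C^2$ in $y$, and
\begin{equation}\label{Jder}
\begin{aligned}
\partial_\xi J^\sigma&=\partial_\xi\phi^\sigma+\E\int_t^Te^{-r(s-t)}\gamma_s\,D_y\phi^\sigma_x(\Theta_s)\cdot\eta_s\ud s,\\
\partial^2_\xi J^\sigma&=\partial^2_\xi\phi^\sigma+\E\int_t^Te^{-r(s-t)}\gamma_s\Big(\eta_s^\top D^2_y\phi^\sigma_x(\Theta_s)\eta_s+D_y\phi^\sigma_x(\Theta_s)\cdot\eta^{(2)}_s\Big)\ud s.
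\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The process $Y$ is independent of $X^0$ and of the tax. Up to a term that does not depend on $y$, we therefore have
\[
\phi^\sigma(\theta)=\int_t^Te^{-r(s-t)}P^Y_{t,s}g_s(y)\ud s,\qquad g_s(y')=\E f(s,X^0_s,y',\tau_s).
\]
The same holds for $\phi_x^\sigma$ with $e^{-\delta(s-t)}f_x$ in place of $f$. In both cases $g_s$ is uniformly Lipschitz and depends continuously on $(t,x,\tau,\sigma)$. The claims on $\phi^\sigma$ and $\phi^\sigma_x$ follow from \eqref{lip}, the remark after it, and the integrability of $(s-t)^{-1/2}$.

Let $\Phi(s)$ be the discounted payoff from $f$ and $h$, before taking expectations, of the strategy $\gamma\I_{[t,s]}$. Let $\hat X$ be the path of that strategy. The function $\Phi$ is Lipschitz, and for a.e.\ $s$ the chain rule gives
\[
\Phi'(s)=e^{-r(s-t)}\gamma_s\Big(\int_s^Te^{-(r+\delta)(u-s)}f_x(u,\hat X_u,Y_u,\tau_u)\ud u+e^{-(r+\delta)(T-s)}h'(\hat X_T)\Big).
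\]
The conditional expectation of the bracket given $\F_s$ is $\phi^\sigma_x(\Theta_s)$. Hence
\[
J^\sigma(\theta,\gamma)=\phi^\sigma(\theta)+\E\int_t^Te^{-r(s-t)}\big(\gamma_s(\phi^\sigma_x(\Theta_s)-1)-\kappa\gamma_s^2\big)\ud s .
\]
In the integral only $Y$ depends on $y$. We may differentiate under the expectation by (F2), which gives \eqref{Jder}.
\end{proof}

\subsection{The problem with $\sigma>0$}
Classical solvability for $\sigma>0$ is \cite[Theorem 4.8]{CFK}. We need some additional properties, so we give a proof by the usual fixed point method for mild solutions.

\begin{proposition}\label{prop:pos}
Let $\sigma>0$. Then $V^\sigma$ is a classical solution of \eqref{HJB}. The function $u=V^\sigma_x$ is Lipschitz on $\St$ with a constant $C_\sigma$ independent of $t$, and
\begin{equation}\label{mild}
V^\sigma(t,\cdot)=\phi^\sigma(t,\cdot)+\int_t^TP_{t,s}H(u(s,\cdot))\ud s .
\end{equation}
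The optimal strategy is unique. Along it, $\lambda_s=u(\Theta_s)$ and $Z_s=\alpha^\top(s,Y_s)D_yu(\Theta_s)$ on $[t,T)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a fixed point.} Let $\bar H$ be defined like $H$, with $\gamma$ restricted to $[0,\bar\gamma]$. It is Lipschitz and agrees with $H$ on $[-L,L]$. We can write $X^0_s=xe^{-\delta(s-t)}+\sigma\varsigma\mathcal N$, where $\varsigma^2=\int_0^{s-t}e^{-2\delta w}\ud w$ and $\mathcal N$ is standard normal and independent of $(Y_s,\tau_s)$. Then
\[
\partial_xP_{t,s}g=\frac{e^{-(r+\delta)(s-t)}}{\sigma\varsigma}\,\E\big[g(X^0_s,Y_s,\tau_s)\,\mathcal N\big].
\]
So $\partial_xP_{t,s}$ multiplies both the supremum norm and the Lipschitz constant on $\St$ by at most $C_\sigma(s-t)^{-1/2}$. Since $f$ and $h'$ are Lipschitz, it follows that $\phi^\sigma_x(t,\cdot)$ has a Lipschitz constant $A$ independent of $t$.

On the bounded continuous functions consider the map
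\[
u\mapsto\phi^\sigma_x+\int_t^T\partial_xP_{t,s}\bar H(u(s,\cdot))\ud s .
\]
For large $\mu$ it is a contraction in the norm $\sup_te^{-\mu(T-t)}\|u(t,\cdot)\|_\infty$. For large $\mu$ it also preserves the closed set of functions with $\Lip u(t,\cdot)\le2Ae^{\mu(T-t)}$. Let $u$ be its fixed point and put $v=\phi^\sigma+\int_t^TP_{t,s}\bar H(u(s,\cdot))\ud s$. Then $v_x=u$.

\emph{Step 2: regularity and verification.} The function $v$ is the Feynman--Kac functional with source $f+\bar H(u)$ and terminal value $h$. It is thus Lipschitz on $\St$ and locally $\frac12$-H\"older in $t$. Since $v_x=u$ is Lipschitz in $x$, interpolation shows that $u$ is locally $\frac14$-H\"older in $t$.

Now condition on the first jump of $N$. For fixed $\tau$, this exhibits $v$ as the Feynman--Kac functional of $(X^0,Y)$ with discount rate $r+M$ and source
\[
f+\bar H(u)+\int_{\mathcal Z}v(t,x,y,\tau+\Gamma(t,\tau,z))\,m(\mathrm dz).
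\]
This source is locally H\"older, uniformly in $\tau$. By (F1), $v$ solves \eqref{HJB} classically with $\bar H$ in place of $H$. Its derivatives are jointly continuous in all variables, because $v$ is continuous and the Schauder bounds are uniform in $\tau$. The proof of Lemma~\ref{lem:verif}, with strategies in $\Ab$, gives $v=\sup_{\Ab}J^\sigma=V^\sigma$. Hence $|u|\le L$ and $\bar H(u)=H(u)$.

\emph{Step 3: the shadow price.} The feedback $H'(u)$ is Lipschitz, so the closed-loop system has a unique strong solution, and this solution is Markov. By Lemma~\ref{lem:verif} it defines the unique optimal strategy $\gamma$. The function $V^\sigma-J^\sigma(\cdot,\gamma)$ is nonnegative and vanishes at $\theta$, so $u(\theta)=\E\lambda_t$. This holds for every initial point, and the Markov property gives $\lambda_s=u(\Theta_s)$.

It remains to compute $[\lambda,B]$ on $[t,t']$ for $t'<T$, as a limit of sums over partitions $(s_i)$. Split each increment of $u(\Theta)$ into three parts by changing first the time variable, then $(x,y)$, then $\tau$. The first parts are $\F_{s_i}$-measurable, bounded, and tend to zero, so their contribution vanishes in $L^2$. The third parts are nonzero only on the finitely many intervals containing a jump, so their contribution vanishes too. Since $u$ is $C^1$ in $(x,y)$ and $[W,B]=0$, the second parts contribute $\int_t^{t'}\alpha^\top D_yu\ud s$.
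\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:classical}}\label{app:classical}
The implication (b)$\Rightarrow$(c) is trivial. Steps 1--3 prove (a)$\Rightarrow$(b) and the convergence of derivatives. Step 4 proves (c)$\Rightarrow$(a) under \eqref{L}.

\emph{Step 1: derivative formulas for $\sigma>0$.} Let $\gamma$ be optimal for $(\theta,\sigma)$, with $t<T$. Since $V^\sigma-J^\sigma(\cdot,\gamma)$ has a minimum at $\theta$,
\begin{equation}\label{first}
V^\sigma_x(\theta)=\E\lambda_t=e^{(r+\delta)t}\,\E\,\Xi,\qquad\partial_\xi V^\sigma(\theta)=\partial_\xi J^\sigma(\theta,\gamma).
\end{equation}
We claim that
\begin{equation}\label{second}
\partial^2_\xi V^\sigma(\theta)=\partial^2_\xi J^\sigma(\theta,\gamma)+\frac1{2\kappa}\E\int_t^Te^{-r(s-t)}\I_{\{\lambda_s>1\}}\big(Z_s\cdot\alpha^{-1}(s,Y_s)\eta_s\big)^2\ud s .
\end{equation}
Let $\theta^b=(t,x,y+b\xi,\tau)$, let $Y^b$ be the corresponding factor, and put $\lambda^b_s=u(s,X_s,Y^b_s,\tau_s)$. Apply \eqref{regret} at $\theta^b$ to the same process $\gamma=H'(\lambda)$. Capital and tax are unchanged, so
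\[
V^\sigma(\theta^b)-J^\sigma(\theta^b,\gamma)=\E\int_t^Te^{-r(s-t)}\Big(H(\lambda^b_s)-H(\lambda_s)-H'(\lambda_s)(\lambda^b_s-\lambda_s)\Big)\ud s .
\]
Divide by $b^2/2$ and let $b\to0$. The left-hand side tends to $\partial_\xi^2V^\sigma(\theta)-\partial_\xi^2J^\sigma(\theta,\gamma)$. On the right, the bracket is nonnegative and at most
\[
\frac{(\lambda^b_s-\lambda_s)^2}{4\kappa}\le C_\sigma|Y^b_s-Y_s|^2,
\]
so the quotients are uniformly integrable by (F2). By Proposition~\ref{prop:pos},
\[
\frac{\lambda^b_s-\lambda_s}{b}\to D_yu(\Theta_s)\cdot\eta_s=Z_s\cdot\alpha^{-1}(s,Y_s)\eta_s .
\]
On $\{\lambda\ne1\}$ we use Taylor's formula with $H''=\I_{(1,\infty)}/(2\kappa)$. On $\{\lambda=1\}$ we have $Z=0$ a.e.\ by Lemma~\ref{lem:shadow}, so the quotient tends to zero there. This proves \eqref{second}.

\emph{Step 2: the limit $\sigma\downarrow0$.} Assume (a). Let $\theta_n\to\theta$ with $t<T$, and let $0<\sigma_n\to0$. A superscript $n$ marks the objects belonging to the optimal strategy for $(\theta_n,\sigma_n)$. Objects without a superscript belong to the optimal strategy for $(\theta,0)$.

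By Lemma~\ref{lem:lattice}(iii), $\Theta^n_s\to\Theta_s$ in probability for every $s$. The functions $f_x$ and $h'$ are bounded and continuous, so $\Xi^n\to\Xi$ in $L^2(\PP)$. By \eqref{shadow} and Lemma~\ref{lem:shadow},
\[
\lambda^n\to\lambda,\qquad \gamma^n\I_{[t_n,T]}\to\gamma\I_{[t,T]},\qquad Z^n\to Z\qquad\text{in }L^2(\mathrm ds\otimes\mathrm d\PP).
\]
Lemma~\ref{lem:J} and (F2) now show that $\partial_\xi J^{\sigma_n}(\theta_n,\gamma^n)\to\partial_\xi J^0(\theta,\gamma)$, and likewise for $\partial^2_\xi J$.

Since $Z=0$ a.e.\ on $\{\lambda=1\}$, we also have $\I_{\{\lambda^n>1\}}Z^n\to\I_{\{\lambda>1\}}Z$ in $L^2(\mathrm ds\otimes\mathrm d\PP)$. Moreover $\alpha^{-1}(\cdot,Y^n)\eta^n\to\alpha^{-1}(\cdot,Y)\eta$ uniformly in probability. Hence the time integrals in \eqref{second} converge in probability. They are bounded in $L^{3/2}(\PP)$, because
\[
\E\Big(\sup_s|\eta^n_s|^2\int_0^T|Z^n_s|^2\ud s\Big)^{3/2}\le\Big(\E\sup_s|\eta^n_s|^{12}\Big)^{1/4}\Big(\E\Big(\int_0^T|Z^n_s|^2\ud s\Big)^2\Big)^{3/4}\le C .
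\]
So their expectations converge.

By \eqref{first} and \eqref{second}, the quantities $V^{\sigma_n}_x(\theta_n)$, $\partial_\xi V^{\sigma_n}(\theta_n)$ and $\partial^2_\xi V^{\sigma_n}(\theta_n)$ thus have limits that depend only on $\theta$ and $\xi$. The sequences $\theta_n$ and $\sigma_n$ were arbitrary. It follows that the limits are continuous in $\theta$ and that the convergence is locally uniform on $[0,T)\times\St$. By polarization this holds for the whole Hessian $D^2_yV^\sigma$. Since $V^\sigma\to V^0$ locally uniformly, the limits are $V^0_x$, $D_yV^0$ and $D^2_yV^0$.

\emph{Step 3: the time derivative.} For $\sigma\ge0$ put
\[
F^\sigma=\mathcal L^YV^\sigma+\mathcal L^\tau V^\sigma-\delta xV^\sigma_x+H(V^\sigma_x)+f-rV^\sigma .
\]
By Step 2, $F^0$ is continuous and $F^\sigma\to F^0$ locally uniformly on $[0,T)\times\St$. For $\sigma>0$ we have $V^\sigma_t+\frac{\sigma^2}2V^\sigma_{xx}=-F^\sigma$. The functions $V^\sigma$ are locally uniformly bounded, so for each fixed $\tau$ the term $\sigma^2V^\sigma_{xx}$ tends to zero in distributions. Hence $V^0_t=-F^0$ in distributions. Both $V^0$ and $F^0$ are continuous, so this identity holds pointwise. This proves (b).

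\emph{Step 4: differentiability implies uniqueness.} Assume \eqref{L}, and let $V^0$ be differentiable in $x$ at $\theta$. By Lemma~\ref{lem:lattice}(ii) it suffices to show that two ordered optimal paths $X^1\le X^2$ coincide. Put
\[
K=T\Lip_x(f_x)+\Lip(h'),\qquad\Delta=X^2-X^1,\qquad U=\lambda^2-\lambda^1+K\Delta .
\]

We first show that $U\ge0$. Fix $s\in[t,T]$. For an $\F_s$-measurable capital level $x'$, let $F^i(x')$ be the conditional reward given $\F_s$, discounted to time $s$, of using $\gamma^i$ on $[s,T]$ from $x'$. The producer may switch from one strategy to the other at time $s$ on any event in $\F_s$. Optimality therefore gives $F^1(X^1_s)\ge F^2(X^1_s)$ and $F^2(X^2_s)\ge F^1(X^2_s)$. By Taylor's formula,
\[
0\le F^2(X^2_s)-F^2(X^1_s)-\big(F^1(X^2_s)-F^1(X^1_s)\big)\le(\lambda^2_s-\lambda^1_s)\Delta_s+K\Delta_s^2=U_s\Delta_s .
\]
By right continuity, almost surely $U_s\ge0$ at all times $s$ with $\Delta_s>0$.

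On $\{\Delta_s=0\}$ let $\vartheta=\inf\{w>s:\Delta_w>0\}\wedge T$. The two paths agree on $[s,\vartheta]$. Hence \eqref{shadow} gives $U_s=\E[e^{-(r+\delta)(\vartheta-s)}U_\vartheta\mid\F_s]$ on this event. If $\vartheta<T$, then $U_\vartheta\ge0$ by right continuity. If $\vartheta=T$, then $U_\vartheta=0$. So $U\ge0$ everywhere.

It follows that $|\lambda^2-\lambda^1|\le U+K\Delta$. By Lemma~\ref{lem:shadow}(i) and \eqref{shadow},
\[
|\dot\Delta_s|\le\frac{|\lambda^2_s-\lambda^1_s|}{2\kappa}+\delta\Delta_s,\qquad
\Big|\frac{\mathrm d}{\mathrm ds}\E(\lambda^2_s-\lambda^1_s)\Big|\le(r+\delta)\E|\lambda^2_s-\lambda^1_s|+\Lip_x(f_x)\E\Delta_s .
\]
Thus the nonnegative function $\psi(s)=\E[U_s+\Delta_s]$ is absolutely continuous and satisfies $\psi'\le C\psi$. Both functions $J^0(\cdot,\gamma^i)$ touch $V^0$ from below at $\theta$, so $\E\lambda^1_t=V^0_x(\theta)=\E\lambda^2_t$. Hence $\psi(t)=0$, and Gronwall's lemma gives $\Delta=0$. \qed

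\subsection{Proof of Theorem~\ref{thm:flat}}\label{app:flat}
Let $\be=(1,\dots,1,0,\dots,0)$ with $k$ ones, and let $\eta=\partial_\be Y$. We set $D_yf_x=0$ at points where $f_x$ is not differentiable in $y$, and we put $\rho=\be\cdot D_yf_x\ge0$.

\emph{Step 1: comparing two paths.} By Assumption~\ref{ass:compl}(ii), $\eta^i=0$ for $i>k$. For $i\le k$,
\[
\mathrm d\eta^i_s=\eta^i_s\big(\partial_{y_i}\beta_i\ud s+\partial_{y_i}\alpha_{i\cdot}\ud B_s\big)+\sum_{j\le k,\,j\ne i}\partial_{y_j}\beta_i\,\eta^j_s\ud s,\qquad\eta^i_t=1 .
\]
Let $\mathcal E^i>0$ be the stochastic exponential of the expression in brackets. Variation of constants gives $\eta^i\ge\mathcal E^i$ up to the first time at which one of $\eta^1,\dots,\eta^k$ vanishes. This time therefore never occurs, and
\begin{equation}\label{etapos}
\eta^i\ge\mathcal E^i>0\qquad\text{for }i\le k .
\end{equation}

Let $\sigma\geq 0$, let $\theta^1,\theta^2$ differ at most in $x$, and let $\gamma^1,\gamma^2\in\Ab$ have paths $X^1\le X^2$. The difference $J^\sigma(\theta^2,\gamma^2)-J^\sigma(\theta^1,\gamma^1)$ depends on $y$ only through
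\[
\E\int_t^Te^{-r(s-t)}\int_{X^1_s}^{X^2_s}f_x(s,x',Y_s,\tau_s)\ud x'\ud s .
\]
For $s>t$ the variable $Y_s$ has a density and is independent of $\tau_s$. By Rademacher's theorem, for each $x'$ the function $f_x(s,x',\cdot,\tau_s)$ is a.s.\ differentiable at $Y_s$. It is also uniformly Lipschitz, so the difference quotients are uniformly integrable by (F2). We obtain
\begin{equation}\label{key}
\partial_\be J^\sigma(\theta^2,\gamma^2)-\partial_\be J^\sigma(\theta^1,\gamma^1)=\E\int_t^Te^{-r(s-t)}\int_{X^1_s}^{X^2_s}D_yf_x(s,x',Y_s,\tau_s)\cdot\eta_s\ud x'\ud s .
\end{equation}
The integrand is nonnegative. By \eqref{etapos} it vanishes only where $\rho$ does.

\emph{Step 2: optimal strategies have the same factor derivative.} For fixed $(x,\tau)$, the integrand in \eqref{mild} has the form $P^Y_{t,s}g$ with $g$ continuous and $0\le g\le H(L)$. Fix $\theta$ and let $0<b\le1$. By \eqref{bdd}, the second difference of $P^Y_{t,s}g$ at $y$ with step $b\be$ is at most
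\[
C\min\{1,b^2/(s-t)\}\le Cb^{3/2}(s-t)^{-3/4}.
\]
The second difference of $\phi^\sigma$ is at most $Cb^2$ by Lemma~\ref{lem:J}. Here $C$ depends on $y$ but not on $\sigma$. Integrating in $s$ and letting $\sigma\downarrow0$ gives
\[
V^0(t,x,y+b\be,\tau)+V^0(t,x,y-b\be,\tau)-2V^0(\theta)\le Cb^{3/2}.
\]

Now let $X^1\le X^2$ be optimal paths for $(\theta,0)$. Use $\gamma^2$ at $y+b\be$ and $\gamma^1$ at $y-b\be$. This shows that the left-hand side is at least
\[
b\big(\partial_\be J^0(\theta,\gamma^2)-\partial_\be J^0(\theta,\gamma^1)\big)+o(b).
\]
Hence the difference in \eqref{key} is nonpositive, and therefore
\begin{equation}\label{vanish}
\E\int_t^T\int_{X^1_s}^{X^2_s}\rho(s,x',Y_s,\tau_s)\ud x'\ud s=0 .
\end{equation}

\emph{Step 3: the gap is flat.} Fix $s_0\in(t,T)$ and rational numbers $a_1<a_2$ and $\epsilon>0$. Let
\[
E=\{X^1_{s_0}<a_1-\epsilon,\ X^2_{s_0}>a_2+\epsilon\}\in\F_{s_0}.
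\]
Since $\sigma=0$, the paths have a deterministic Lipschitz constant. So there is a deterministic $s_1\in(s_0,T)$ such that on $E$ we have $X^1_s<a_1<a_2<X^2_s$ for all $s\in[s_0,s_1]$. By \eqref{vanish}, almost surely on $E$,
\[
\int_{s_0}^{s_1}\int_{a_1}^{a_2}\E\big[\rho(s,x',Y_s,\tau_s)\mid\F_{s_0}\big]\ud x'\ud s=0 .
\]

Given $\F_{s_0}$, the variables $Y_s$ and $\tau_s$ are independent. The conditional law of $Y_s$ is equivalent to Lebesgue measure by (F1). There is a measure $\mu$ with support $R(\tau_{s_0})$ that is absolutely continuous with respect to the conditional law of $\tau_s$ for every $s>s_0$. Indeed, we may take any one of these laws if $\Gamma$ does not depend on $t$, and the point mass at $\tau_{s_0}$ otherwise.

Thus, for $\mathrm ds\otimes\mathrm dx'\otimes\mu$-a.e.\ $(s,x',\tau')$ with $s\in(s_0,s_1)$ and $x'\in(a_1,a_2)$, we have $\rho(s,x',\cdot,\tau')=0$ a.e.\ on $\R^d$. For such a triple the Lipschitz function $f_x(s,x',\cdot,\tau')$ does not depend on $y_1,\dots,y_k$. The triples with this last property form a closed set, because $f_x$ is continuous. So almost surely on $E$ the interval $(a_1,a_2)$ is flat at $(s_0,\tau_{s_0})$. There are countably many choices of $a_1,a_2,\epsilon$. We conclude that for every $s\in(t,T)$, almost surely,
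\begin{equation}\label{gap}
(X^1_s,X^2_s)\text{ is empty or flat at }(s,\tau_s).
\end{equation}

\emph{Step 4: sufficiency.} In case (i), \eqref{gap} gives $X^1=X^2$. In case (ii), consider $\tilde\gamma=(\gamma^1+\gamma^2)/2$, whose path is $(X^1+X^2)/2$. By \eqref{gap} and the concavity assumptions,
\[
J^0(\theta,\tilde\gamma)\ge V^0(\theta)+\frac\kappa4\E\int_t^Te^{-r(s-t)}(\gamma^2_s-\gamma^1_s)^2\ud s ,
\]
so again $X^1=X^2$. By Lemma~\ref{lem:lattice}(ii) the optimal strategy is unique. Theorem~\ref{thm:classical} and Lemma~\ref{lem:verif} give the remaining assertions of the first part.

\emph{Step 5: necessity.} Assume the additional hypotheses, and let $I$ be flat at a tax rate $\tau$. Choose $x_0$ and $\varrho>0$ with $I_0=[x_0-3\varrho,x_0+3\varrho]\subset I$. We consider smooth convex functions $h\ge0$ with bounded $h''$, with $0\le h'\le4$, and with $h'\ge3$ on $I_0$. Within this class $h''(x_0)$ can be arbitrarily large, and we can use the same $\bar\gamma=(T\|f_x\|_\infty+4)/(2\kappa)$ for all $h$.

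Choose $\ell=T-t>0$ so small that
\[
3e^{-(r+\delta)\ell}-\ell\|f_x\|_\infty\ge2
\]
and that the paths of strategies in $\Ab$ starting in $[x_0-2\varrho,x_0+2\varrho]$ move by at most $\varrho$ during $[t,T]$. For such initial values $\lambda\ge2$, so optimal strategies satisfy $\gamma\ge1/(2\kappa)$ by Lemma~\ref{lem:shadow}. Put $a_\ell=\int_0^\ell e^{-\delta w}\ud w$ and choose $h$ with
\begin{equation}\label{large}
e^{-(r+M)\ell}a_\ell^2\,h''(x_0)>\Lip_x(f_x)\,\ell^3+2\kappa\ell .
\end{equation}

Suppose that $V^0$ is everywhere differentiable in $x$. By Theorem~\ref{thm:classical} optimal strategies are then unique. Fix $y$ and let $|x-x_0|\le2\varrho$. Capital stays in $I_0$, and the tax stays in $R(\tau)$. On this set $f(x',y',\tau')-f(x_0,y',\tau')$ does not depend on $y'$, because $k=d$. So on $\Ab$ the reward is a constant plus the expectation of a functional of $\gamma$ and the tax path alone.

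Take a version of the optimal strategy that is progressive for the raw filtration. Freeze in it the paths of $W$ and $B$ and the restriction of $N$ to $[0,t]$. By Fubini's theorem, almost every frozen strategy is again optimal. By uniqueness, the optimal path is therefore a function of the restriction of $N$ to $(t,T]$. On the event that $N$ has no jump in $(t,T]$, which has probability $e^{-M\ell}$, the terminal capital thus equals a constant $\chi(x)$.

The function $\chi$ is continuous by Lemma~\ref{lem:lattice}(iii), and $|\chi(x)-x|\le\varrho$. Hence $\chi(x)=x_0$ for some $x\in[x_0-2\varrho,x_0+2\varrho]$. Let $\gamma$ be optimal for $\theta=(t,x,y,\tau)$ with this $x$. For small $\epsilon>0$ both $\gamma+\epsilon$ and $\gamma-\epsilon$ are admissible. They shift $X_T$ by $\pm\epsilon a_\ell$, and they shift $X_s$ by at most $\epsilon\ell$. Using the convexity of $h$ on the event that a jump occurs, we get
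\[
\liminf_{\epsilon\downarrow0}\frac{J^0(\theta,\gamma+\epsilon)+J^0(\theta,\gamma-\epsilon)-2J^0(\theta,\gamma)}{\epsilon^2}\ge e^{-(r+M)\ell}a_\ell^2h''(x_0)-\Lip_x(f_x)\ell^3-2\kappa\ell .
\]
By \eqref{large} the right-hand side is positive. This contradicts the optimality of $\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
On a flat interval the hypothesis gives $f_{xx}\le0$. So $V^0$ is a classical solution by Theorem~\ref{thm:flat}(ii).

Let $\sigma>0$ and $u=V^\sigma_x$. Since $\alpha$ does not depend on $y_1,\dots,y_k$, \eqref{etapos} gives $\eta^i\ge c$ for $i\le k$, with a deterministic constant $c>0$. Let $\theta^1,\theta^2$ differ only in that $x^1<x^2$. The closed-loop equation is Lipschitz, so the optimal paths satisfy $X^1\le X^2$. By \eqref{first}, the concavity of $h$ and \eqref{key},
\[
u(\theta^2)-u(\theta^1)\le\E\int_t^Te^{-(r+\delta)(s-t)}\int_{X^1_s}^{X^2_s}f_{xx}(s,x',Y_s,\tau_s)\ud x'\ud s\le\frac\Lambda c\big(\partial_\be V^\sigma(\theta^2)-\partial_\be V^\sigma(\theta^1)\big).
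\]
Thus $u_x\le(\Lambda/c)\,\partial_\be u$. Moreover $V^\sigma$ is a supremum of functions whose derivative in $x$ is $K$-Lipschitz, with $K=T\Lip_x(f_x)+\Lip(h')$. Hence $u_x\ge-K$. Together these bounds give $|u_x|\le C(1+|D_yu|)$.

Differentiating \eqref{mild} in $x$ gives $u=\phi^\sigma_x+\int_t^Te^{-\delta(s-t)}P_{t,s}[H'(u)u_x](s,\cdot)\ud s$. By \eqref{bdd} and \eqref{lip}, the bounded function $\psi(t)=\|D_yu(t,\cdot)\|_\infty$ satisfies
\[
\psi(t)\le C+C\int_t^T(s-t)^{-1/2}\big(1+\psi(s)\big)\ud s .
\]
The singular Gronwall lemma bounds $\psi$, and hence $u_x$, independently of $\sigma$. The Lipschitz bound passes to $\sigma=0$ by Theorem~\ref{thm:classical}.

Finally, $V^\sigma$ solves the equation for $\sigma=0$ with running reward $f+\frac{\sigma^2}2u_x$. The proof of Lemma~\ref{lem:verif} applies to this reward and gives $|V^\sigma-V^0|\le\frac{\sigma^2}2T\|u_x\|_\infty\le C\sigma^2$. A function on $\R$ that is bounded by $C\sigma^2$ and has a $C$-Lipschitz derivative has a derivative of order $\sigma$. This gives the last estimate. \qed

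\subsection{An example without complementarity}\label{app:sign}
Let $d=1$, $\delta>0$ and $\sigma=0$. Put $\gamma_0=(1+\pi T/2)/(2\kappa)$, $x_0=\gamma_0/\delta$ and $\bar\lambda=1+2\kappa\gamma_0$. For $\epsilon>0$ let
\[
f=(r+\delta)\bar\lambda x+\arctan(y)\cos(x-x_0),\qquad h=\bar\lambda x+\sqrt{\epsilon^2+(x-x_0)^2}.
\]
These functions satisfy Assumption~\ref{ass:main}(i)--(ii) and \eqref{L}, and no interval is flat.

Start at time $0$ from $x_0$. Integration by parts shows that, up to a constant, the reward equals
\[
\E\Big[\int_0^Te^{-rs}\big(\arctan(Y_s)\cos(X_s-x_0)-\kappa(\gamma_s-\gamma_0)^2\big)\ud s+e^{-rT}\sqrt{\epsilon^2+(X_T-x_0)^2}\Big].
\]
By \eqref{shadow}, $|\lambda-\bar\lambda|\le1+\pi T/2=2\kappa\gamma_0$. Optimal strategies therefore take values in $[0,2\gamma_0]$. The reflection $\gamma\mapsto2\gamma_0-\gamma$ changes the sign of $X-x_0$ and preserves the reward. A unique optimal strategy would thus have to be the constant $\gamma_0$.

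However, the second derivative of the reward along constant strategies at $\gamma_0$ is at least
\[
e^{-rT}a_T^2/\epsilon-\pi T^3/2-2\kappa T,\qquad\text{where }a_T=\int_0^Te^{-\delta w}\ud w .
\]
This is positive for small $\epsilon$. So the optimal strategy is not unique, and by Theorem~\ref{thm:classical} the function $V^0$ is not everywhere differentiable in $x$.

\end{document}
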